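# The Three Speeds of Real-Time Selection Under General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A selector who must accept or reject each individual on arrival may have to screen more individuals than one who chooses in hindsight. We determine how many more. The $m$ selected individuals must satisfy, up to a small fixed tolerance, individual constraints (average costs, such as the false selection rate) and an interactive constraint (average pairwise similarity $g$). Suppose that hindsight needs $T$ arrivals, and put $L=\log(eT/m)$. For every bounded $g$, the worst-case slowdown takes one of exactly three forms: none, $\exp\Theta(L/m)$, or $\exp\Theta(\min\{L,L^2/m\})$. Two combinatorial properties of $g$ decide which form occurs. One is the fat-shattering dimension, and the other is a new property that we call alignability. No smoothness or convexity is assumed. Outside one extreme range, the upper bounds are attained by memoryless rules that can be learned from past arrivals.

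## 1 Introduction

In recruitment, compound screening and content recommendation, candidates arrive one at a time and cannot be recalled once passed over. Those who are kept should be promising on average, and they should not resemble one another too much.

Huo, Lu, Ren and Zou [15] formalized this task with two kinds of requirements. *Individual constraints* bound average costs of the selected samples. An *interactive constraint* bounds their average pairwise similarity, measured by an arbitrary bounded function $g$. Their II-COS procedure controls both. They measure efficiency by the time $T_m$ of the $m$-th selection, and study it numerically.

**Our Goal and Motivation.** We ask which interactive constraints can be met in real time as quickly as in hindsight, and how large the delay is for the others. For individual constraints there is no delay, because averaging many hindsight solutions gives a feasible acceptance probability. With an interactive constraint, an average of feasible solutions can be infeasible. Hindsight can also exploit a rare coincidence among the arrivals, which a real-time rule cannot foresee. The question matters most when the screening is highly selective, that is, when $m\ll T$.

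**A motivating example: avoiding near-duplicates.** An analyst who represents candidates by embeddings might bound the average RBF similarity, the average absolute cosine, or the fraction of pairs within a fixed distance. These choices look interchangeable. If the dimension is unrestricted, however, they fall into three different classes. For a fixed large quota, the first causes no delay, the second can raise the screening time from $T$ to $T^{1+\Theta(1/m)}$, and the third can raise it to $T^{1+\Theta(1)}$.

### 1.1 Our Contributions

We classify all bounded similarity functions. In the table, $L=\log(eT/m)$, the worst case is over distributions, levels and individual constraints, and constants depend only on $g$ and the tolerance.

| Class | Condition on $g$ | Worst-case slowdown | Quota at which it disappears |
|---|---|---|---|
| I | finite fat-shattering dimension, not alignable | none | $\Theta(1)$ |
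| II | finite fat-shattering dimension, alignable | $\exp\Theta(L/m)$ | $\Theta(L)$ |
| III | infinite fat-shattering dimension | $\exp\Theta(\min\{L,L^2/m\})$ | $\Theta(L^2)$ |

- The upper and lower bounds hold for *each* function in the class, so no intermediate behavior exists.
- The lower bounds hold for all adaptive rules, even those that know the distribution.
- Except in class III with $m=O(L)$, memoryless rules attain the upper bounds. They remain valid at every later stopping time and can be learned from data.

### 1.2 Related Works

**Constrained Selection.** Online selection under one individual constraint is studied by Gang et al. [13], and Ao et al. [3] give its regret against hindsight. Agrawal and Devanur [1] treat convex constraints on averages. Diverse selection with error control is studied offline by Wu et al. [22] and Nair et al. [18]. None of these works compares real time with hindsight under a general pairwise constraint.

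**The Value of Hindsight.** The closest question is that of Sabato and Hess [19]. They show that exactly emulating an arbitrary pool-based algorithm on a stream can take time exponential in the number of selections. Gaps are classical for particular instances, such as greedy cliques in random graphs [14] and disjoint cliques [4]. Our class II lower bound extends the latter example.

Bender and Krauthgamer [7] and Bei and Wu [5] recently determined the gain from re-optimizing a dense objective on a sample. For pairs, their error is of order $T^{3/2}$, which exceeds the number of selected pairs when $m\ll T^{3/4}$. In the selective regime, container arguments [8, 21] show that nearly edgeless sets of polylogarithmic size in a sample reflect sparse sets in the population. That a polylogarithmic quota suffices is in line with those results. To our knowledge, the classification and its matching real-time lower bounds are new.

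**Borrowed Techniques.** Conditioning on a few sampled points to remove adaptivity follows Blanc and Valiant [9] and the correlation rounding method they use. We also use step-function approximation under finite dimension [16], refinement in the style of weak regularity [12], random subsets of orthogonality graphs [10], and the indexing of predictions by mistake times [6].

## 2 Real-Time Selection Procedures

### 2.1 Problem Formulation

Let $\mathcal X$ be a standard Borel space, and let $g:\mathcal X^2\to[0,1]$ be symmetric and measurable. Individuals $Z_t=(X_t,w_t,c_t)$ arrive i.i.d. from a law $\mu$ on $\mathcal Z=\mathcal X\times[0,1]\times[0,1]^J$. The weight $w_t$ is the predicted probability that the unobserved response is of interest, and $c_t$ is a vector of costs. Both may depend on covariates that $g$ ignores, so $\mu$ is arbitrary.

For a finite collection $S$, a bar denotes the average over its members or over its pairs of distinct members.

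**Individual Constraints.** We require $\bar c_j(S)\le\alpha_j$ for $j\le J$. The cost $1-w$ gives the false selection rate.

**Interactive Constraint.** For a level $K\in[0,1]$, put
$$h(z,z')=ww'\{g(x,x')-K\}.$$
We require $\bar h(S)\le0$. These requirements are inequalities (6) and (7) of [15], with several costs allowed. Define
$$\operatorname{viol}(S)=\max\Big\{0,\ \bar h(S),\ \max_j\big(\bar c_j(S)-\alpha_j\big)\Big\},$$
and call $S$ *feasible* if $\operatorname{viol}(S)=0$.

**Slowdown.** Let $2\le m\le T$ and $L=\log(eT/m)$. *Hindsight solves* the instance $(\mu,\alpha,K)$ by time $T$ if, with probability at least $1/2$, some $m$ of the first $T$ arrivals are feasible. A *real-time rule* decides irrevocably on $Z_t$ using the instance, $Z_1,\dots,Z_t$ and independent randomness. Let $S_m$ be its first $m$ selections, and $T_m$ the time of the last of them.

For $\varepsilon\in(0,1)$, the *slowdown* $\mathrm{SD}_g(m,T,\varepsilon)$ is the infimum of the numbers $M\ge1$ with the following property. Every instance with $J\le1/\varepsilon$ that hindsight solves by time $T$ has a real-time rule with
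$$\mathbb E\,T_m\le MT\qquad\text{and}\qquad\mathbb E\operatorname{viol}(S_m)\le\varepsilon .$$

### 2.2 Oracle Selection Procedure

Extend $h$ bilinearly and $c$ linearly to signed measures. For a probability measure $\nu$, define $\operatorname{viol}(\nu)$ as above, using $h(\nu,\nu)$ and $c_j(\nu)$. For $\Lambda\ge1$, let $\mathcal P_\Lambda$ be the set of probability measures $\nu\le\Lambda\mu$.

The *thinning rule* with target $\nu\in\mathcal P_\Lambda$ selects $Z_t$ with probability $\Lambda^{-1}(d\nu/d\mu)(Z_t)$, independently of the past.

**Proposition 2.1.** *The thinning rule satisfies $\mathbb E\,T_m=\Lambda m$ and*
$$\mathbb E\sup_{l\ge m}\operatorname{viol}(S_l)\le\operatorname{viol}(\nu)+\sqrt{(J+8)/m}.$$

The guarantee therefore covers every stopping time after $T_m$. The main task is to show that a nearly feasible target exists with $\Lambda$ as small as possible.

### 2.3 Data-driven Procedure

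When $\mu$ is unknown, a selection probability can be learned from past arrivals. Once the predictions $w$ and $c$ are available, no responses are needed.

> **Algorithm 1** Learning a thinning rule
>
> **Input:** Rate $1/\Lambda$, accuracy $u\le1/10$, and independent samples $\mathcal D_{\rm tr},\mathcal D_{\rm cal}$ from $\mu$, each of size $n$. Set $B=\lceil1/u\rceil$ and $k=\lceil32B^2u^{-4}\log(2\Lambda)\rceil$.
>
> **Candidates:** Choose any $B$ tuples of $k$ points of $\mathcal D_{\rm tr}$, with empirical measures $\hat\nu_1,\dots,\hat\nu_B$. Round the features $c_j(z)$ and $h(z,\hat\nu_b)$ down to multiples of $u$. A candidate is any function $\pi$ of the rounded features with values in $[0,1]\cap(u/\Lambda)\mathbb Z$.
>
> **Calibration:** For each candidate, keep each $z\in\mathcal D_{\rm cal}$ with probability $\pi(z)$. Among the candidates that keep at least $(1-2u)n/\Lambda$ points, let $\hat\pi$ minimize the violation of the kept set. If there is none, put $\hat\pi=1$.
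>
> **Online decisions:** Select $Z_t$ with probability $\hat\pi(Z_t)$.

## 3 Statistical Performance Guarantees

The classification uses two definitions. The first is standard in learning theory [2].

**Definition 3.1** (Fat-shattering). Points $y_1,\dots,y_n$ are *$\gamma$-shattered* if there are numbers $s_j$ such that, for every $A\subseteq[n]$, some $x$ satisfies $g(x,y_j)\le s_j-\gamma$ for $j\in A$ and $g(x,y_j)\ge s_j+\gamma$ for $j\notin A$. The function $g$ has *finite fat-shattering dimension* if, for each $\gamma>0$, the $\gamma$-shattered sets have bounded size.

**Definition 3.2** (Alignability). A *transversal* of an $N\times k$ array takes one entry from each column, all from different rows. The function $g$ is *alignable* if there is $k\ge3$ such that, for every $N\ge k$, some $N\times k$ array of points of $\mathcal X$ satisfies
$$\min_{\text{transversals}}\bar g\ \ge\ \max_{\text{rows}}\bar g+2/k .$$

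Thus there are arbitrarily many diverse teams whose diversity is lost when the roles are filled from different teams. Define the three classes as in Section 1.1, and put
$$\psi=\begin{cases}0&\text{in class I},\\ L/m&\text{in class II},\\ \min\{L,L^2/m\}&\text{in class III}.\end{cases}$$

**Theorem 3.3** (Upper bound). *For every $g$ and $\varepsilon$ there is $C$ such that, for all $T\ge m\ge C$,*
$$\mathrm{SD}_g(m,T,\varepsilon)\le e^{C\psi},\qquad\text{and}\qquad \mathrm{SD}_g(m,T,\varepsilon)=1\ \text{ if }\psi\le1/C .$$
*Except in class III with $m<CL$, these bounds are attained by thinning rules whose targets have violation at most $\varepsilon/2$.*

**Theorem 3.4** (Lower bound). *For every $g$ in class II or III there is $C$ such that, for all $\varepsilon\le1/C$ and $T\ge m\ge C$ with $\psi\ge C$,*
$$\mathrm{SD}_g(m,T,\varepsilon)\ge e^{\psi/C}.$$

For fixed $m$ and $T\to\infty$, the ratio $\psi/\log T$ tends to $0$, $1/m$ and $1$ in the three classes. The two theorems therefore give the following characterizations.

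**Corollary 3.5.**

1. *$g$ is in class I if and only if, for every $\varepsilon$ and all large $m$, the slowdown is bounded in $T$. In that case it equals $1$ for all large $m$.*
2. *$g$ has finite fat-shattering dimension if and only if, for every $\varepsilon$, the exponent $\limsup_{T\to\infty}\log\mathrm{SD}_g/\log T$ tends to $0$ as $m\to\infty$. In that case the exponent is $O(1/m)$.*

The last theorem shows that a thinning rule can be learned with little loss.

**Theorem 3.6** (Data-driven rule). *Let $g$ be arbitrary, and suppose that some $\nu^*\in\mathcal P_\Lambda$ has $\operatorname{viol}(\nu^*)\le u$. Run Algorithm 1 with $n=\lceil C\Lambda\log^2(e\Lambda)\rceil$, where $C=C(u,J)$ is large enough. With probability at least $1-u$, the result is a thinning rule with selection rate at least $(1-3u)/\Lambda$, whose target has violation at most $14u$.*

## 4 Examples and Evaluation

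We now classify several similarities, including the three used in [15].

### 4.1 Similarities in Class I

**Positive semidefinite kernels.** These include the RBF kernel and the shifted cosine $(1+\cos)/2$, in any dimension. Write $g(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi\|\le1$. If $n$ points are $\gamma$-shattered, independent random signs $\epsilon_j$ give
$$\gamma n\le\mathbb E\sup_x\sum_j\epsilon_jg(x,y_j)\le\sqrt n .$$
Given an array, let $s$ be the mean of $\phi$ over its entries. By convexity, the mean of $\bar g$ over rows is at least $(k\|s\|^2-1)/(k-1)$. Its mean over transversals is at most $k\|s\|^2/(k-1)+1/N$. The gap is below $2/k$ for large $N$, so $g$ is not alignable.

**Continuous functions on a compact metric space.** Equicontinuity bounds the shattered sets. Among enough rows, $k$ are nearly identical, and a transversal of those rows is close to a row.

**A discontinuous example.** Let $g=\mathbb I\{x+x'>0\}$ on $\mathbb R$. No two points are shattered. Choose a transversal greedily from the $k$ smallest entries of each column. If $N>k^2$, some row dominates it entrywise, so $g$ is not alignable.

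### 4.2 Similarities in Classes II and III

**Absolute cosine.** Let $g=|\langle x,x'\rangle|$ on the unit sphere of $\ell_2$. The contraction inequality again gives $\gamma n\le\sqrt n$. Take coplanar unit vectors $v_1,v_2,v_3$ at angles of $120^\circ$, and orthonormal vectors $e_i$ perpendicular to their plane. Let row $i$ contain six copies of each $\sqrt{2/3}\,v_b+\sqrt{1/3}\,e_i$. Rows have $\bar g=5/17$ and transversals have $\bar g=22/51$. The gap exceeds $2/18$, so $g$ is in class II.

**Near-duplicates in fixed dimension.** Let $g=\mathbb I\{\|x-x'\|\le1\}$ on $\mathbb R^d$, with $d\ge2$. Balls have finite VC dimension. Take distinct points $x_i$ on a short arc of a centered circle. If its diameter is just above $1$, then $\|x_i+x_j\|>1$ exactly when $i=j$. The rows $(x_i,x_i,-x_i,-x_i)$ have $\bar g=1/3$, and transversals have $\bar g=1$. So $g$ is in class II.

**Near-duplicates in $\ell_2$.** Put $y_j=e_j/2$ and $s=1/(2n)$. Let $x_A=s\sum_{j\in A}e_j+s_Ae_0$, with $s_A$ chosen so that $\|x_A\|^2=3/4+s/2$. Then $\|x_A-y_j\|\le1$ exactly when $j\in A$. So $g$ is in class III.

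## 5 Concluding Remarks

**Broader Impacts.** The choice of a diversity measure can affect the number of candidates that must be screened. For similarities in class I and a large enough quota, there is essentially no time to be saved by postponing decisions. In the other classes, the theorems identify the quota below which postponing can help.

**Limitations.** The tolerance is fixed, and its effect on the constants is not optimized. In class I, the bound on the quota is very large. Constraints are controlled from the $m$-th selection onward. The lower bounds use at least two individual constraints, and the classification may differ if fewer are allowed. Algorithm 1 uses exhaustive search, takes $\Lambda$ as an input, and does not correct errors in the predictions.

# Supplementary Material

## A Proofs

For a signed measure $\xi$, let $\|\xi\|=|\xi|(\mathcal Z)$ and
$$\|\xi\|_h=\max\Big\{\sup_z|h(z,\xi)|,\ \max_j|c_j(\xi)|,\ |\xi(\mathcal Z)|\Big\}.$$
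For probability measures,
$$|\operatorname{viol}(\nu)-\operatorname{viol}(\nu')|\le2\|\nu-\nu'\|_h\le2\|\nu-\nu'\|.\tag{1}$$
Suprema over $z$ are universally measurable, since $\mathcal Z$ is standard Borel. We write $\nu_y$ for the empirical measure of a tuple $y$.

In the upper bounds, hindsight solves the instance by time $T$. Let $\mathbb P^*$ and $\mathbb E^*$ be conditional on the existence of a feasible $m$-set among the first $T$ arrivals. Let $S$ be the lexicographically first such set. Then $c(\nu_S)\le\alpha$ and $h(\nu_S,\nu_S)\le1/m$.

### A.1 Auxiliary Lemmas

**Lemma A.1** (Truncation). *Let $\Lambda\ge1$. For a finite measure $\xi$, put $\operatorname{ex}(\xi)=\|(\xi-\Lambda\mu)_+\|$. Some $\xi'\in\mathcal P_\Lambda$ satisfies $\|\xi-\xi'\|\le2\operatorname{ex}(\xi)+|\xi(\mathcal Z)-1|$.*

*Proof.* Start from $\xi\wedge\Lambda\mu$. If its mass exceeds one, normalize it. Otherwise add the multiple of $\Lambda\mu-\xi\wedge\Lambda\mu$ that brings its mass to one. □

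**Lemma A.2** (Sampling). *Let $P$ be a probability measure on $\mathcal Z$, and let $P_l$ be the empirical measure of $l$ independent draws from it.*

*(a) For every $g$, $\ \mathbb E\sup_{\nu\in\mathcal P_\Lambda}|h(\nu,P_l-P)|\le\sqrt{2\log(2\Lambda)/l}$.*

*(b) If $g$ has finite fat-shattering dimension, there are $n(\delta)<\infty$ and $2\ge r(l)\downarrow0$, depending only on $g$, with the following properties. The class $\{h(z,\cdot)\}_z$ contains a $\delta$-net in $L^1(P)$ of size at most $n(\delta)$. Also, $\mathbb E\sup_f|(P_l-P)f|\le r(l)$ for the class $\{|h(z,\cdot)-h(z',\cdot)|\}_{z,z'}$, and for the class $\{\mathbb I_Dh(z,\cdot)\}_z$ for any fixed measurable set $D$.*

*Proof.* (a) Put $f=h(\cdot,P_l-P)$. By Jensen's inequality, $\nu|f|\le s^{-1}\log(\Lambda\mu e^{s|f|})$ for $s>0$. Hoeffding's lemma gives $\mathbb Ee^{s|f(z)|}\le2e^{s^2/(2l)}$. Take expectations and optimize $s$.

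(b) Theorem 1 of [17] states that a class bounded by one has at most $(2/t)^{Cv(t/C)}$ members that are $t$-separated in $L^2(P)$, for $0<t<1$. Here $C$ is absolute and $v(\gamma)$ is the largest size of a $\gamma$-shattered set. Since
$$|h(z,\cdot)-h(z',\cdot)|\le|w-w'|+|g(x,\cdot)-g(x',\cdot)|,$$
this gives $n(\delta)$. The other two classes have $\delta$-nets of size at most $n(\delta/2)^2$ under every measure. Symmetrization and the maximal inequality for a finite class bound their expected deviations by $2\delta+4\sqrt{2\log(2n(\delta/2)^2)/l}$. Minimize over $\delta$ and cap the result at $2$. □

**Lemma A.3** (Anchoring). *Let $k\ge1$, $M\ge1$ and $\Lambda=MT/m$. Suppose that $\beta$ bounds the expectation in Lemma A.2(a), with $l=k$, for every $P$. Then some $\nu\in\mathcal P_\Lambda$ has*
$$\operatorname{viol}(\nu)\le4x+\frac1m+\frac1{\sqrt k}+\beta,\qquad x=\begin{cases}3\sqrt{kL/m},&M=1,\\[2pt] \dfrac km+\dfrac{kL}{m\log M},&M>1.\end{cases}$$

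*Proof.* Draw indices $I_1,\dots,I_k$ independently and uniformly from $S$. Put $W=(Z_{I_1},\dots,Z_{I_k})$ and $\sigma=\mathbb E^*[\nu_S\mid W]$. We first show that $\mathbb E^*\operatorname{ex}(\sigma)\le x$.

Let $A=A(W)$ be the positive set of $\sigma-\Lambda\mu$, so that $\Lambda\mu(A)\le1$. Let $N$ count the times $t\in[T]\setminus\{I_1,\dots,I_k\}$ with $Z_t\in A$. Then
$$\mathbb E^*\sigma(A)=\mathbb E^*\nu_S(A)\le(k+\mathbb E^*N)/m .$$

Let $\mathbb Q$ be the law under which the arrivals are i.i.d. and the indices are uniform on $[T]^k$, independently of the arrivals. Then $d\mathbb P^*/d\mathbb Q\le2(T/m)^k\le e^{kL}$. Under $\mathbb Q$, given $(I,W)$, the count $N$ is binomial. Hence
$$\mathbb E_{\mathbb Q}\exp\{sN-(e^s-1)T\mu(A)\}\le1\qquad(s>0).$$
Change of measure and Jensen's inequality give $s\,\mathbb E^*N\le kL+(e^s-1)T\,\mathbb E^*\mu(A)$. Therefore
$$\mathbb E^*\operatorname{ex}(\sigma)\le\frac km+\frac{kL}{sm}+\Big(\frac{e^s-1}{sM}-1\Big)_+ .$$
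For $M>1$, take $s=\log M$, which makes the last term zero. For $M=1$, we may assume $kL\le m$ and take $s=\sqrt{kL/m}$, which makes the last term at most $s$.

Now let $\sigma'$ be given by Lemma A.1. It depends only on $W$, and $c(\sigma')\le\alpha+2\operatorname{ex}(\sigma)$. Moreover,
$$h(\sigma',\sigma')\le2\operatorname{ex}(\sigma)+h(\sigma',\nu_W)+\mathbb E^*[h(\sigma',\nu_S-\nu_W)\mid W],$$
$$h(\sigma',\nu_W)\le2\operatorname{ex}(\sigma)+\mathbb E^*[h(\nu_S,\nu_S)+h(\nu_S,\nu_W-\nu_S)\mid W].$$
We have $\mathbb E^*|h(\sigma',\nu_S-\nu_W)|\le\beta$ and $\mathbb E^*|h(\nu_S,\nu_W-\nu_S)|\le k^{-1/2}$. So $\mathbb E^*\operatorname{viol}(\sigma')$ obeys the stated bound, and some value of $W$ gives $\nu$. □

**Lemma A.4** (Weighted transversals). *Suppose that $g$ is not alignable, and let $k\ge3$. There is $N=N(g,k)$ such that every $N\times k$ array of individuals has a transversal $y$ and a row $y^0$ with $h(\nu_y,\nu_y)\le h(\nu_{y^0},\nu_{y^0})+8/k$.*

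*Proof.* Round the weights up to positive multiples of $1/k$. This changes $h$ by at most $2/k$, so it suffices to prove the bound $4/k$ after rounding. At least $N/k^k$ rows share a weight vector $(n_b/k)_b$. Keep these rows, and repeat column $b$ exactly $n_b$ times. The new array has $k'=\sum_bn_b\in[k,k^2]$ columns.

For large $N$, it has a transversal $y'$ and a row $y''$ with $\bar g(y')<\bar g(y'')+2/k'$. Including the diagonal terms gives
$$g(\nu_{y'},\nu_{y'})\le g(\nu_{y''},\nu_{y''})+3/k .$$
The original row $y^0$ corresponding to $y''$ satisfies
$$h(\nu_{y^0},\nu_{y^0})=(k'/k^2)^2\{g(\nu_{y''},\nu_{y''})-K\}.$$
For each $b$, independently choose a uniform one of the $n_b$ entries of $y'$ that come from column $b$. This gives a transversal $y$ of the original array. The quantities $\mathbb Eh(\nu_y,\nu_y)$ and $(k'/k^2)^2\{g(\nu_{y'},\nu_{y'})-K\}$ differ only in their same-column terms, and so by at most $1/k$. Some outcome $y$ therefore suffices. □

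**Lemma A.5** (Coincidences). *Let $q=m/(GT)$. For each $i$ in a finite set, let $A^i_1,\dots,A^i_m$ be sets of probability $q$. Put $\varrho(i,i')=\max_{l,l'}\mu(A^i_l\cap A^{i'}_{l'})/q$. With probability at least $1/\mathbb E(1+G\varrho)^m$, there are $i$ and distinct $t_1,\dots,t_m\le T$ with $Z_{t_l}\in A^i_l$ for all $l$. The expectation is over independent uniform $i,i'$.*

*Proof.* Let $\Phi$ be the fraction of the choices $(i,t_1,\dots,t_m)$ that succeed. Then $\mathbb E\Phi=q^m$ and $\mathbb E\Phi^2\le q^{2m}\mathbb E(\varrho/q)^s$, where $s$ is the intersection size of two independent uniform $m$-subsets of $[T]$. For $x\ge0$,
$$\mathbb Ex^s\le\mathbb E(1+x)^s\le\sum_j\binom mj(xm/T)^j=(1+xm/T)^m .$$
Now use $\mathbb P(\Phi>0)\ge(\mathbb E\Phi)^2/\mathbb E\Phi^2$. □

**Lemma A.6** (Embedding). *Suppose that arbitrarily large sets are $\gamma$-shattered, and let $\tau>0$. The vertices of any finite bipartite graph with at least one edge can be mapped into $\mathcal X$ so that, for some $\kappa_0,\kappa_1,\kappa_2\in[0,1]$:*

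- *$g\in[\kappa_0-\tau,\kappa_0]$ on edges;*
- *$g\ge\kappa_0+\gamma$ on non-edges between the two sides;*
- *$g\in[\kappa_s-\tau,\kappa_s]$ on pairs of distinct vertices of side $s$.*

*Proof.* By pigeonhole, there are arbitrarily large shattered sets whose numbers $s_j$ lie in an interval of length $\gamma$. Hence every finite bipartite graph has a map in which each edge value lies at least $\gamma$ below each non-edge value. Color all pairs by $\lfloor g/\tau\rfloor$.

Fix a bipartite graph and a number of colors. There is a larger bipartite graph in which every edge coloring contains an induced copy of the first, preserving sides, with monochromatic edges. This is the induced bipartite Ramsey lemma [11, Lemma 9.3.3], iterated to allow more than two colors.

The same statement holds for colorings of the pairs within one side. To see this, make that side large enough for Ramsey's theorem, and put on the other side many vertices with each possible neighborhood. Apply these three statements in succession, and let $\kappa_0,\kappa_1,\kappa_2$ be the largest values of the three kinds. □

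### A.2 Proof of Proposition 2.1

Each arrival is selected with probability $1/\Lambda$, and the selections are i.i.d. from $\nu$. The sequences $\bar h(S_l)$ and $\bar c_j(S_l)$ are reverse martingales, with variances at most $2/m$ and $1/(4m)$ at $l=m$ [20, Chapter 5]. By Doob's inequality, their squared maximal deviations over $l\ge m$ have total expectation at most $(8+J)/m$. □

### A.3 Proof of Theorem 3.3 for Classes II and III

Here and in Section A.4, put $u=\varepsilon/200$, and pad the costs with zeros so that $J=\lfloor1/\varepsilon\rfloor$. Take $m$ large enough that $\sqrt{(J+8)/m}\le\varepsilon/2$. By Proposition 2.1, a target in $\mathcal P_{MT/m}$ with violation at most $100u$ gives slowdown at most $M$.

In class II, fix $k\ge u^{-2}$ with $r(k)\le u$. In class III, put $k=\lceil4L/u^2\rceil$. In both cases, Lemma A.2 allows $\beta=u$ whenever $M\le e^L$.

**The case $m\ge k/u$.** This covers class II with $m\ge C$ and class III with $m\ge CL$. In this case $kL/m$ is at most a constant times $\psi$. Lemma A.3 with $M=\exp\{kL/(um)\}\le e^L$ gives violation at most $11u$.

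If $\psi\le1/C$ for a large $C$, then $m\ge k/u$ and $3\sqrt{kL/m}\le u$. So $M=1$ suffices.

**Class III with $m<k/u$.** Here $\psi$ is at least a constant times $L$. List $S$ in uniformly random order as $W_1,\dots,W_m$. Under $\mathbb P^*$, this vector has density at most $2\binom Tm\le2e^{Lm}$ with respect to $\mu^m$. Let $f_j$ be the conditional density of $W_j$ given its predecessors. Since $x\log(1/x)\le1/e$,
$$\sum_j\mathbb E^*(\log f_j(W_j))_+\le Lm+\log2+m/e\le3Lm .$$
Take $\Lambda=e^{3L/u}$. Markov's inequality gives
$$\sum_j\mathbb E^*\operatorname{ex}(f_j\mu)\le\sum_j\mathbb P^*(f_j(W_j)>\Lambda)\le um .$$

The rule keeps a simulated copy of $W_1,\dots,W_{j-1}$. At stage $j$, it selects one arrival by thinning, with the truncation of $f_j\mu$ as target. It then generates $W_j\sim f_j\mu$, maximally coupled with that arrival.

The simulated list is feasible, and it differs from the selected list in at most $um$ places on average. Each difference changes the violation by at most $4/m$. Thus $\mathbb E\operatorname{viol}(S_m)\le4u$ and $\mathbb E\,T_m=\Lambda m\le e^{3L/u}T$. □

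### A.4 Proof of Theorem 3.3 for Class I

We split the hindsight solution into a scarce part and an abundant part. The scarce part can be made nearly deterministic. In the abundant part, non-alignability allows dependent choices to be replaced by independent ones.

**Constants.** Fix $k\ge8/u$ with $r(k)+(J+1)/\sqrt k\le u/4$, and take $N$ from Lemma A.4. Put
$$\delta=\frac u{8kN^k},\qquad p_0=\tfrac12\{Nn(\delta)\}^{-k}.$$
For $0<a\le1$, put
$$p_1(a)=\tfrac12\lceil2/u\rceil^{-n(ua)-J-1},\qquad p_2(a)=p_1(a)2^{-k-1}\lceil1/u\rceil^{-kJ},$$
and $F(a)=\min\{a/2,\,p_0p_2(a)\}$. Set $a_0=1$ and $a_{i+1}=F(a_i)$. None of these depends on the instance, on $m$ or on $T$.

**Step 1: the split.** Let $\Lambda=T/m$, $\lambda=\Lambda\mu$ and $\lambda_T=m^{-1}\sum_{t\le T}\delta_{Z_t}$. Since $\nu_S\le\lambda_T$, the measure $\bar\nu=\mathbb E^*\nu_S$ is at most $2\lambda$. Let $f=d\bar\nu/d\lambda$.

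The sets $\{a_{i+1}<f\le a_i\}$ are disjoint. So for some $a=a_i$ with $i\le1/u$, the set $H=\{F(a)<f\le a\}$ has $\bar\nu(H)\le u$. Put $R=\{f>a\}$ and $D=\{f\le F(a)\}$. Then
$$\lambda(R)\le1/a,\qquad\bar\nu|_D\le F(a)\lambda|_D .$$
Only finitely many values of $a$ are possible, so "large $m$" below is uniform over instances and over $T$.

**Step 2: the scarce part.** By Lemma A.2(b), there are at most $n(ua)$ points $z_i$ such that every $z$ satisfies $\int_R|h(z,\cdot)-h(z_i,\cdot)|\,d\lambda\le u$ for some $i$. Put
$$\Delta=\sup_{z,z'}\Big|\int_R|h(z,\cdot)-h(z',\cdot)|\,d(\lambda_T-\lambda)\Big|.$$
The number of arrivals in $R$ is binomial with mean at most $m/a$. Conditioning on it gives, for every $l\ge1$,
$$\mathbb E\Delta\le2l/m+r(l)/a+2/\sqrt{am}.$$
For large $m$, the event $\{\Delta\le u,\ \nu_S(H)\le4u\}$ therefore has $\mathbb P^*$-probability at least $1/2$.

By pigeonhole, this event has a subevent $E_1$ with $\mathbb P^*(E_1)\ge p_1(a)$ on which each of $h(z_i,\nu_S|_R)$, $c_j(\nu_S|_R)$ and $\nu_S(R)$ varies by at most $u$. Put $\nu_0=\mathbb E^*[\nu_S|_R\mid E_1]$. Replacing $z$ by its net point changes each of $h(z,\nu_S|_R)$ and $h(z,\nu_0)$ by at most $2u$. Hence
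$$\|\nu_S|_R-\nu_0\|_h\le5u\quad\text{on }E_1.\tag{2}$$
For any fixed $A\subseteq R$,
$$\nu_0(A)-\lambda(A)\le\frac{2\,\mathbb E|\lambda_T(A)-\lambda(A)|}{p_1(a)}\le\frac2{p_1(a)\sqrt{am}} .$$
Thus $\operatorname{ex}(\nu_0)\le u$ for large $m$.

**Step 3: a random row.** Draw $W=(W_1,\dots,W_k)$ independently from $\nu_S$. By the choice of $k$, with conditional probability at least $1/2$, the restrictions of $\nu_W-\nu_S$ to $D$ and to $D^c$ both have $\|\cdot\|_h\le u$.

By pigeonhole, there is $E_2\subseteq E_1$ with $\mathbb P^*(E_2)\ge p_2(a)$ on which:

- these two bounds hold;
- the set $\mathcal I=\{b:W_b\in D\}$ is constant;
- each $c_j(W_b)$ varies by at most $u$.

Fix one outcome $W^0$ in $E_2$, and put $\xi=k^{-1}\sum_{b\notin\mathcal I}\delta_{W^0_b}$. By (2),
$$\|\xi-\nu_0\|_h\le u+4u+5u=10u.\tag{3}$$
Under $\mathbb P^*(\cdot\mid E_2)$, form a row $V$ with $V_b=W_b$ for $b\in\mathcal I$ and $V_b=W^0_b$ otherwise. Then
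$$\|\nu_V-\nu_S\|_h\le u+10u+5u+4u=20u,$$
so $\operatorname{viol}(\nu_V)\le41u$ by (1). Let $\pi_b$ be the law of $V_b$. Since $W_b$ has law $\bar\nu$ under $\mathbb P^*$,
$$\pi_b\le\bar\nu|_D/p_2(a)\le p_0\lambda|_D\qquad(b\in\mathcal I).\tag{4}$$

**Step 4: removing the dependence.** Put $\Pi=\bigotimes_b\pi_b$ and $U(y)=k^{-2}\sum_{b\ne b'}h(y_b,y_{b'})$. Stack $N$ independent copies of $V$. By Lemma A.4, some transversal has $U\le41u+9/k\le43u$. There are at most $N^k$ transversals, and each has law $\Pi$. Hence
$$\Pi(U\le43u)\ge N^{-k}.$$

Let $P=k^{-1}\sum_b\pi_b$. Partition $\mathcal Z$ into at most $n(\delta)$ cells, on each of which $z\mapsto h(z,\cdot)$ has $L^1(P)$-diameter at most $2\delta$. Call a product of $k$ cells a *box*.

Draw $y\sim\Pi$, and resample each coordinate within its cell. Since $\pi_b\le kP$, resampling one argument changes $h(y_b,y_{b'})$ by at most $2k\delta$ in mean absolute value. Therefore
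$$\mathbb E_\Pi\big|U-\mathbb E_\Pi[U\mid\text{box}]\big|\le4k\delta=uN^{-k}/2 .$$
By Markov's inequality, the boxes with $\mathbb E_\Pi[U\mid\text{box}]\le44u$ have total probability at least $N^{-k}/2$. One of them has probability at least $p_0$.

Let $\pi'_b\le\pi_b/p_0$ be the conditional marginals on this box, and put $\nu_1=k^{-1}\sum_b\pi'_b$. Then $h(\nu_1,\nu_1)\le45u$. Also $c(\nu_1)\le\alpha+42u$, because costs vary by at most $u$ in each column. So $\operatorname{viol}(\nu_1)\le45u$.

**Step 5: the target.** Put
$$\nu_2=\nu_1-\xi+\nu_0=\nu_0+k^{-1}\sum_{b\in\mathcal I}\pi'_b .$$
The first term is carried by $R$, and the second is at most $\lambda|_D$ by (4). Hence $\operatorname{ex}(\nu_2)\le u$. By (3), the mass of $\nu_2$ is within $10u$ of one.

Lemma A.1 gives $\nu\in\mathcal P_{T/m}$ with $\|\nu-\nu_2\|\le12u$. Then $\|\nu-\nu_1\|_h\le22u$, and $\operatorname{viol}(\nu)\le89u$ by (1). □

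### A.5 Proof of Theorem 3.4 for Class II

Both lower bounds use the following setup. All weights equal one. Each individual belongs to one of $k$ groups or is a dummy with an arbitrary covariate. The costs are $c_b=\mathbb I\{\text{not in group }b\}$, with levels $\alpha_b=1-\lfloor m/k\rfloor/m$. Write $v=\operatorname{viol}(S_m)$. The number $m_b$ selected from group $b$ satisfies
$$m_b/m\ge1/k-v-1/m.\tag{5}$$
Individuals also carry labels. Revealing the labels can only help a real-time rule, so we allow it to see them.

**The instance.** Let $k$ be as in Definition 3.2, and assume $m\ge20k^3$ and $L/m\ge3$. Put
$$G=e^{L/m-3},\qquad q=\frac m{GT},\qquad N=\lceil(2G)^m\rceil .$$
Take an $N\times k$ array from Definition 3.2, and let $K_0$ be its largest row average. The labels are the positions in the array, and the groups are the columns. Each position has probability $q$. The total is at most $ke(4/e^3)^m\le1$, and dummies take the rest. Set
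$$K=(1-1/k)K_0+1/k+3k/m\le1 .$$

**Hindsight.** Taking $\lfloor m/k\rfloor$ or $\lceil m/k\rceil$ copies of each entry of one row, $m$ in all, is feasible. Apply Lemma A.5 with $i$ ranging over the rows. Then $\varrho=\mathbb I\{i=i'\}$, and
$$\mathbb E(1+G\varrho)^m\le1+(2G)^m/N\le2 .$$
So hindsight solves the instance by time $T$.

**Real time.** Suppose that $\mathbb E\,T_m\le\eta GT$, where $\eta=1/(4k^5)$. Let $\Gamma$ count the selected pairs that share a row. Given the past, a new arrival shares a row with at most $mkq$ earlier selections in expectation. Hence
$$\mathbb E\Gamma\le mkq\,\mathbb E\,T_m\le\eta km^2 .$$

Let $m_*=\min_bm_b$. If $m_*>0$, choose one selected individual uniformly from each group. The result fails to be a transversal with probability at most $\Gamma/m_*^2$. Every transversal has $\bar g\ge K_0+2/k$, and $g\ge0$. Therefore
$$\bar g(S_m)\ge\frac{k(k-1)}{m^2}\Big\{m_*^2\Big(K_0+\frac2k\Big)-\Gamma\Big\}.$$
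This also holds when $m_*=0$. By (5),
$$\bar g(S_m)\ge\Big(1-\frac1k\Big)\Big(K_0+\frac2k\Big)-2k\Big(v+\frac1m\Big)-\frac{k^2\Gamma}{m^2}.$$
Since $v\ge\bar g(S_m)-K$,
$$(2k+1)\,\mathbb Ev\ge\frac{k-2}{k^2}-\frac{5k}m-k^3\eta\ge\frac1{2k^2}.$$
For $\varepsilon<1/(6k^3)$, it follows that $\mathrm{SD}_g\ge\eta e^{L/m-3}$. □

### A.6 Proof of Theorem 3.4 for Class III

Let arbitrarily large sets be $\gamma$-shattered; necessarily $\gamma\le1/2$. Put $\tau=\eta=\gamma/100$. Fix $\beta\in(0,1/2)$ so small that
$$\zeta:=2\beta+\sqrt{2\beta\log(e/(2\beta))}\le1/100 .$$
Assume that $m$ and $\psi$ are large. Then $L\ge\psi$ is large and $m\le L^2$.

**The instance.** Let $d$ be the largest multiple of $4$ not exceeding $\min\{\beta m,L/2\}$. Let $p$ be the largest power of $2$ with $p^d\le e^{L/2}$. Then $p\ge2$, and $\ell=d\log p$ lies in $[L/4,L/2]$. Put
$$G=\tfrac12e^{d\ell/(4m)},\qquad q=\frac m{GT}.$$
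Since $d\ge\frac\beta2\min\{m,L\}$, we have $1\le\frac12e^{\beta\psi/32}\le G\le e^{\ell/8}$.

Consider the bipartite graph on two copies of $\mathbb F_p^{2d}$ in which $x$ and $y$ are adjacent when $x\cdot y=0$. Map it into $\mathcal X$ by Lemma A.6. The labels are the vertices, and the $k=2$ groups are the sides. Each vertex has probability $qp^{-d}$. The total is $2p^dq\le1$, and dummies take the rest. Set
$$K_0=(\kappa_1+\kappa_2+2\kappa_0)/4,\qquad K=K_0+4/m\le1 .$$

**Hindsight.** For $A\in\mathbb F_p^{d\times d}$, the subspace $\{(x,Ax)\}$ on side 1 is orthogonal to the subspace $\{(-A^\top y,y)\}$ on side 2. Each has probability $q$. Apply Lemma A.5, asking for $\lfloor m/2\rfloor$ arrivals in the first and $\lceil m/2\rceil$ in the second.

Here $\varrho(A,A')=p^{-\operatorname{rank}(A-A')}$. A matrix of rank at most $d/4$ factors through $\mathbb F_p^{d/4}$, so there are at most $p^{d^2/2}$ such matrices. For large $L$,
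$$\mathbb E(1+G\varrho)^m\le\exp(mGe^{-\ell/4})+e^{-d\ell/2}(2G)^m\le\exp(L^2e^{-L/32})+e^{-d\ell/4}\le\tfrac32 .$$
The probability that some vertex arrives three times by time $T$ is at most $2e^{2\ell}(me^{-\ell})^3\le1/6$. So with probability at least $1/2$, the required set exists and contains no vertex more than twice. Such a set has $\bar g\le K_0+4/m$, and is feasible.

**Real time.** Suppose that $\mathbb E\,T_m\le\eta GT$, that is, $q\,\mathbb E\,T_m\le\eta m$. Let $V_j$ be the label of the $j$-th selection. Let $\sigma_j$ be its conditional law given the history $\mathcal F_{j-1}$ at time $T_{j-1}$, where $T_0=0$. Put
$$\omega=\sum_{j\le m}\delta_{V_j},\qquad\bar\omega=\sum_{j\le m}\sigma_j,\qquad\Theta=\sum_{j\le m}\mathbb E[T_j-T_{j-1}\mid\mathcal F_{j-1}].$$
Then $\mathbb E\Theta=\mathbb E\,T_m$. The event $\{T_j\ge t\}$ is determined before $Z_t$ arrives, so
$$\sigma_j(y)\le qp^{-d}\,\mathbb E[T_j-T_{j-1}\mid\mathcal F_{j-1}]$$
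for every vertex $y$. Hence $\bar\omega(y)\le\Theta qp^{-d}$.

Let $\varphi$ be the symmetric adjacency indicator of the graph, extended by zero to dummies. Let $\chi:\mathbb F_p\to\{\pm1\}$ be a nontrivial additive character. Then $\mathbb I\{x\cdot y=0\}\le\{1+\chi(x\cdot y)\}/2$. The matrix $(\chi(x\cdot y))_{x,y}$ has orthogonal rows, so its operator norm is $p^d$. Writing $\bar\omega_s$ for the restriction to side $s$, we obtain
$$\varphi(\bar\omega,\bar\omega)\le\|\bar\omega_1\|\,\|\bar\omega_2\|+p^d\|\bar\omega_1\|_2\|\bar\omega_2\|_2\le\frac{m^2}4+\frac{\Theta qm}2.\tag{6}$$

We next compare $\omega$ with $\bar\omega$. Fix a side and a set $I\subseteq[m]$ with $|I|\le2d$. Let $H_j$ be the span of those $V_i$ on that side with $i\in I$ and $i<j$. Then
$$\sum_{j\le m}\big\{\mathbb I(V_j\in H_j)-\sigma_j(H_j)\big\}\tag{7}$$
is a sum of martingale differences, each confined to an interval of length one.

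The neighborhood of a vertex $y$ is a subspace $H$ on the opposite side. Let $I$ consist of the $j$ at which $V_j\in H$ enlarges the span of the earlier selections in $H$. Then $|I|\le2d$ and $H_j\subseteq H$. Moreover, $V_j\in H$ implies $j\in I$ or $V_j\in H_j$. So $\varphi(y,\omega-\bar\omega)$ is at most $2d$ plus one of the sums (7).

Including the zero sum, there are at most $3(em/(2d))^{2d}$ such sums. The Azuma–Hoeffding maximal inequality gives
$$\mathbb E\sup_y\varphi(y,\omega-\bar\omega)\le2d+\sqrt{\tfrac m2\log\{3(em/(2d))^{2d}\}}\le\zeta m .$$
Since $\varphi(\omega,\omega)-\varphi(\bar\omega,\bar\omega)=\varphi(\omega+\bar\omega,\omega-\bar\omega)$, this and (6) yield
$$\mathbb E\varphi(\omega,\omega)\le m^2(1/4+\eta/2+2\zeta).$$

Let $\Gamma$ count the selected pairs with the same vertex label. As in Section A.5, $\mathbb E\Gamma\le\eta m^2$. By Lemma A.6,
$$m^2\bar g(S_m)\ge\sum_{s=1}^2\kappa_sm_s(m_s-1)+2(\kappa_0+\gamma)m_1m_2-\gamma\varphi(\omega,\omega)-2\Gamma-\tau m^2 .$$
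By (5), each product $m_sm_{s'}/m^2$ is at least $1/4-v-1/m$. Using $v\ge\bar g(S_m)-K$, we get
$$5\,\mathbb Ev\ge\frac\gamma4-\gamma\Big(\frac\eta2+2\zeta\Big)-2\eta-\tau-\frac9m\ge\frac\gamma8 .$$
For $\varepsilon<\gamma/40$, it follows that $\mathrm{SD}_g\ge\eta G\ge\frac\eta2e^{\beta\psi/32}$. □

### A.7 Proof of Theorem 3.6

**A good candidate exists.** Say that $\hat\nu$ *represents* $\sigma$ if $|h(\nu,\hat\nu-\sigma)|\le u$ for all $\nu\in\mathcal P_\Lambda$. Split $\mathcal D_{\rm tr}$ into $B$ blocks of nearly equal size.

Suppose that $\sigma\in\mathcal P_\Lambda$ is determined by the earlier blocks. For large $C$, thinning the next block yields $k$ independent draws from $\sigma$, except with probability $u/(4B)$. By Lemma A.2(a) and Markov's inequality, their empirical measure represents $\sigma$, except with probability $u/(4B)$. So the following construction succeeds with probability at least $1-u/2$.

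Put $\sigma_0=\nu^*$. For $b=1,\dots,B$, use block $b$ to find $\hat\nu_b$ representing $\sigma_{b-1}$. Define $\sigma_b\in\mathcal P_\Lambda$ by taking the $\mu$-conditional expectation of $d\nu^*/d\mu$, given the rounded costs and the rounded features $h(\cdot,\hat\nu_i)$ for $i\le b$.

These rounded features have the same law under $\sigma_b$ and $\nu^*$. Hence $c(\sigma_b)\le\alpha+2u$, and
$$|h(\sigma_b-\nu^*,\sigma_i)|\le3u\qquad(0\le i<b).$$
Taking $i=0$ gives $h(\sigma_b,\nu^*)\le4u$. For $1\le i<b$, it follows that
$$h(\sigma_b,\sigma_i)\le h(\nu^*,\sigma_i)+3u\le7u .$$
Thus $\sigma=B^{-1}\sum_{b\ge1}\sigma_b$ has violation at most $7u+1/B\le8u$.

Round $\Lambda^{-1}d\sigma/d\mu$ down to a multiple of $u/\Lambda$. The result is a candidate with selection rate at least $(1-u)/\Lambda$. Its target is within $2u$ of $\sigma$ in $\|\cdot\|$, and so has violation at most $12u$.

**Calibration finds one.** Condition on $\mathcal D_{\rm tr}$. There are at most $n^{kB}(1+\Lambda/u)^{C'}$ candidates, where $C'=C'(u,J)$. For each candidate, consider three bad events:

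- its rate is below $(1-3u)/\Lambda$ and it passes the count test;
- its rate is at least $(1-u)/\Lambda$ and it fails the count test;
- it passes, and the violations of its kept set and its target differ by more than $u$.

Given their number, the kept points are i.i.d. from the target. Chernoff's bound and Hoeffding's inequality for U-statistics [20] therefore bound the total probability of these events by $(2J+4)\exp(-c_0u^2n/\Lambda)$, where $c_0>0$ is absolute.

The logarithm of the number of candidates is $O_{u,J}(\log C\cdot\log^2(e\Lambda))$, while $n/\Lambda\ge C\log^2(e\Lambda)$. For large $C$, with probability at least $1-u/2$, no bad event occurs for any candidate. The returned rule then has rate at least $(1-3u)/\Lambda$, and its target has violation at most $14u$. □
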